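# Noisy Fourier Phase-only Reconstruction of Stationary Gaussian Signals: Measurement Number and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the reconstruction of a signal with $d$ pixels from $m$ samples of its Fourier phase, when the error in each sample does not decrease with $d$. The signal is a cubic window of a complex stationary Gaussian field on $\mathbb Z^D$ with an unknown smooth positive spectral density. The samples lie on a regular grid with $m/d\to\rho$, and the errors come from a known memoryless channel acting on the variance-normalized Fourier coefficients. We prove that all sufficiently accurate channels allow a small limiting reconstruction error, with a bound independent of the spectral density, if and only if $D\ge2$ and $\rho\ge2$. When $\rho<2$, even exact phases leave a positive error. When $D=1$, arbitrarily weak relative additive noise makes the worst-case limiting error of every estimator equal to that of the zero estimator, whatever $\rho$ is. A main step is that for $D\ge2$ the phases determine the spectral density consistently up to scale, even with no oversampling and only two bits per phase.

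## 1 Introduction

Let $x\in\mathbb C^d$ be a signal on the box $\{0,\dots,N-1\}^D$, so $d=N^D$. Fix $\rho_1,\dots,\rho_D\ge1$ and put $\rho=\prod_k\rho_k$. Let $\theta_j$ run through the grid $\prod_k\frac{2\pi}{M_k}\mathbb Z_{M_k}$ with $M_k=\lceil\rho_kN\rceil$. The measurement number is $m=\prod_kM_k$, and the measurement matrix is

$$A=\big[d^{-1/2}e^{-i\theta_j\cdot a}\big]_{j,a}\in\mathbb C^{m\times d},\qquad A^*A=\frac md I. \tag{1}$$

We want to recover $x$, up to a positive scalar, from an inaccurate version of $\operatorname{sign}(Ax)$, where $\operatorname{sign}(z)=z/|z|$.

Reconstruction from Fourier phase is motivated by image coding and by deconvolution of an unknown zero-phase blur [19]. Hayes, Lim and Oppenheim [14] and Hayes [13] proved uniqueness from exact phases for real signals without symmetric factors, in one and several dimensions. Espy and Lim [11] examined the effect of phase noise experimentally. Chen and Ng [8] introduced discriminant matrices and showed that $2d-1$ is the minimal measurement number for almost all complex signals, attained by generic matrices. They also conjectured that the quality of reconstruction improves as $m$ grows from $d$ to $2d$. For matrices with independent Gaussian entries, Jacques and Feuillen [15] obtained noise-robust recovery; see also [7, 9]. For Fourier magnitudes, the oversampling ratio two was proposed in [18], and ill-conditioning is studied in [3].

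Uniqueness does not say whether a fixed number of bits per phase is enough for arbitrarily large images. There is a reason to doubt it. Multiplying $Ax$ by a slowly varying positive function changes the signal substantially, keeps all phases, and moves only a vanishing fraction of the energy out of the box. To our knowledge, no earlier recovery guarantee for Fourier phases allows a noise level independent of $d$. We settle this question in the following model.

The signal is the restriction to the box of a centered, circularly symmetric, stationary Gaussian field. Its spectral density $f$ is an unknown positive $C^\infty$ function on the torus. Write

$$X=Ax,\qquad \sigma_j^2=\mathbb E|X_j|^2,\qquad Z_j=X_j/\sigma_j .$$

A *channel* $\Gamma$ produces unimodular observations $b_j=\Gamma(Z_j,\xi_j)$, where the $\xi_j$ are i.i.d. and independent of $x$. Its *error* is $(\mathbb E|b_j-\operatorname{sign}Z_j|^2)^{1/2}$. Examples are phase quantization, independent phase noise, and the *additive channel* $b_j=\operatorname{sign}(Z_j+\tau\xi_j)$ with standard complex Gaussian $\xi_j$. The normalization by $\sigma_j$ matters only in the last example, where it prevents the noise from serving as a known amplitude reference. We define

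$$\operatorname{err}(\hat x,x)=\min_{\lambda\ge0}\frac{\|\lambda\hat x-x\|^2}{\|x\|^2}\in[0,1],\qquad 
\mathcal R(\Gamma)=\inf_{(\hat x_N)}\ \sup_f\ \limsup_{N\to\infty}\ \mathbb E\operatorname{err}(\hat x_N(b),x).$$

Estimators may be randomized and may depend on $\Gamma$, but not on $f$. We call reconstruction *stable* if the supremum of $\mathcal R(\Gamma)$ over channels of error at most $\varepsilon$ tends to $0$ with $\varepsilon$.

**Main Theorem.** *In this model, reconstruction is stable if and only if $D\ge2$ and $\rho\ge2$. More precisely:*

1. *If $D\ge2$ and $\Gamma$ has error at most $\varepsilon$, then $\mathcal R(\Gamma)\le(1-\rho/2)_++\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. If some $\rho_k\ge2$, one can take $\omega(\varepsilon)=C\varepsilon^{1/3}$.*
2. *If $\rho<2$ and $\Gamma$ gives the exact phases, then $\mathcal R(\Gamma)\ge c(2-\rho)^4$.*
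3. *If $D=1$ and $\Gamma$ is the additive channel with any $\tau>0$, then $\mathcal R(\Gamma)=1$.*

The paper is arranged as follows. Section 2 counts the small singular values of a discriminant matrix. Section 3 uses this count to recover white signals from corrupted phases. Section 4 recovers the spectral density when $D\ge2$. Section 5 combines the two to prove part 1. Section 6 proves parts 2 and 3, and Section 7 concludes.

### 1.1 Preliminaries

Complex Gaussian vectors are centered and circularly symmetric, and *standard* means covariance $I$. Products of vectors are entrywise. Integrals over tori have total mass one, and $\operatorname{avg}$ denotes an average over a grid. The function $\omega$ and the positive constants $C,c$ depend only on $D$ and the $\rho_k$, unless a subscript indicates otherwise. They may change from line to line. We use three known results.

**(F1) Brascamp–Lieb inequality [5].** Let $\mu$ be the standard complex Gaussian measure conditioned on a convex set of positive measure. For every unit vector $u$, the variance of $\operatorname{Re}\langle u,x\rangle$ is at most $1/2$ under $\mu$ and under every exponential tilt of $\mu$. Hence $\mathbb E_\mu e^{t\operatorname{Re}\langle u,x-\mathbb E_\mu x\rangle}\le e^{t^2/4}$. By Jensen's inequality, every event $E$ of positive measure satisfies

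$$\|\mathbb E_\mu[x\mid E]-\mathbb E_\mu x\|^2\le\log(1/\mu(E)). \tag{2}$$

**(F2) Gaussian decoupling [10].** Let $Y_1,\dots,Y_r$ be jointly Gaussian vectors whose joint covariance is at most $p$ times its block-diagonal part. Then $\mathbb E\prod g_i(Y_i)\le\prod(\mathbb Eg_i(Y_i)^p)^{1/p}$ for nonnegative $g_i$. Suppose $S_i$ is a bounded real function of $Y_i$ and of its own independent auxiliary variable. It follows that $\mathbb Ee^{t\sum S_i}\le\prod(\mathbb Ee^{ptS_i})^{1/p}$. Expanding at $t=0$ gives

$$\operatorname{Var}\Big(\sum S_i\Big)\le p\sum\operatorname{Var}S_i .$$

If the $S_i$ are centered and $|S_i|\le1$, Hoeffding's lemma also gives $\mathbb E(\sum S_i)^4\le Cp^2r^2$.

**(F3) Generic rank formula [4, 16]; see [1, Section 3].** Let $V\subset\mathbb C^E$ be a subspace contained in no coordinate hyperplane. For generic $\alpha,\beta\in V$,

$$\dim(\alpha V+\beta V)=\min\sum_B\big(2\dim V|_B-1\big),$$

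where the minimum is over partitions of $E$ into nonempty blocks $B$.

## 2 Discriminant Matrices

Sections 2 and 3 concern an auxiliary *white model*. Here $n$ runs through the factorials, the grid has side $n$, the box has sides $N_k=\lfloor n/\rho_k\rfloor$, and $x$ is standard Gaussian. The matrix $A$ is again given by (1), with $m=n^D$ and $d=\prod N_k$. Thus $m/d\to\rho$.

For $w\in\mathbb C^m$, consider the real $m\times2d$ matrix

$$J_w:h\mapsto\operatorname{Im}(\bar w\cdot Ah).$$

If $Ax$ has no zero entry, exact phases determine $x$ precisely when $\ker J_{Ax}=\mathbb Rx$. This is a form of the rank criterion in [8, Theorem 1]. With noise, we need singular values instead of rank. Let $\mathcal N_w(t)$ be the largest dimension of a real subspace on which $\|J_wh\|\le t\|h\|$, and put

$$\nu(t)=\limsup_{n\to\infty}d^{-1}\,\mathbb E\,\mathcal N_{Ax}(t).$$

**Theorem 1.** *In the white model, $\lim_{t\to0}\nu(t)\le(2-\rho)_+$. If some $\rho_k\ge2$, then $\nu(t)\le Ct\log(1/t)$ for $0<t\le1/2$.*

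### 2.1 General Grid

Let $x^\sharp$ be the complex conjugate of $x$, reflected in the center of the box. The first lemma lets us replace $(x,x^\sharp)$ by a more convenient pair.

**Lemma 1.** *Let $P$ be a homogeneous polynomial of degree $r$ on $\mathbb C^{2d}$, and let $(y,z)$ be a complex Gaussian vector with covariance at most $I$. Then*

$$\mathbb E\log|P(x,x^\sharp)|\ge\mathbb E\log|P(y,z)|-\tfrac r2\log2.$$

**Proof:** Take independent copies $x_1,x_2$ of $x$, and put $p(s,t)=P(sx_1+tx_2,\,sx_1^\sharp+tx_2^\sharp)$. For each $\vartheta$, $p(\cos\vartheta,\sin\vartheta)$ has the law of $P(x,x^\sharp)$. Its modulus equals that of $p\big(\frac{\zeta+1}2,\frac{\zeta-1}{2i}\big)$ at $\zeta=e^{2i\vartheta}$. Averaging over $\vartheta$ and using subharmonicity, we get

$$\mathbb E\log|P(x,x^\sharp)|\ge\mathbb E\log|p(1/2,i/2)|=\mathbb E\log|P(g)|-\tfrac r2\log2,$$

where $g=2^{-1/2}\big(x_1+ix_2,(x_1-ix_2)^\sharp\big)$ is standard in $\mathbb C^{2d}$. In law, $g$ is $(y,z)$ plus an independent circularly symmetric vector. A second use of subharmonicity finishes the proof. $\square$

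**Lemma 2.** *Let $T\subset\mathbb Z_q^D$ be a box with sides $1\le p_k\le q$, and let $p=\min p_k$. For generic $\alpha,\beta\in\mathbb C^T$, the map $(h,h')\mapsto\beta*h+\alpha*h'$ on $\mathbb C^T\times\mathbb C^T$, with cyclic convolution, has rank at least $\min\{q^D,(2-1/p)|T|\}$.*

**Proof:** Apply (F3) to the space $V$ of Fourier transforms of $\mathbb C^T$. Polynomial interpolation gives $\dim V|_B\ge\min\{|B|,p\}$. The orthogonal projection onto $V$ has constant diagonal $|T|/q^D$, so the trace of its principal submatrix on $B$ gives $\dim V|_B\ge|B||T|/q^D$. Thus a block with $|B|\le p$ contributes at least $|B|$. Any other block contributes at least $(2-1/p)|B||T|/q^D$. Summing over the blocks gives the claim. $\square$

**Proof of Theorem 1, first part:** Define

$$\mathcal S(y,z)=[\operatorname{diag}(Az)A,\ \operatorname{diag}(Ay)A].$$

There is a fixed unimodular vector $e$ with $\overline{Ah}=e\cdot Ah^\sharp$ for all $h$. Hence $2iJ_{Ax}h=e\cdot\mathcal S(x,x^\sharp)(h,-h^\sharp)$. The map $h\mapsto(h,-h^\sharp)/\sqrt2$ takes a real orthonormal basis to a complex one. So the singular values $s_1\ge s_2\ge\cdots$ of $\mathcal S(x,x^\sharp)$ are $\sqrt2$ times those of $J_{Ax}$.

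Fix a large $q$, write $n=qu$, and put $p_k=\lfloor q/\rho_k\rfloor$, so that $p_ku\le N_k$. Fix $\alpha,\beta$ as in Lemma 2 with $\|\alpha\|^2+\|\beta\|^2=1$, and let $r_0$ be the resulting rank. Place $\alpha$ and $\beta$ on the dilated box $uT$, and let $\hat\alpha,\hat\beta$ be their unnormalized Fourier transforms. Let $g$ be standard Gaussian on $\{0,\dots,u-1\}^D$. Then $(y,z)=(\alpha*g,\beta*g)$ is supported in the box and has covariance at most $I$. Moreover,

$$\mathcal S(y,z)=\operatorname{diag}(Ag)\,\mathcal S_0,\qquad \mathcal S_0=[\operatorname{diag}(\hat\beta)A,\ \operatorname{diag}(\hat\alpha)A].$$

Restrict $\mathcal S_0$ to the sub-box with sides $p_ku$, and group the pixels by their residues modulo $u$. Up to unitary factors and the scalar $\sqrt{m/d}$, we obtain the direct sum of $u^D$ copies of the map in Lemma 2. Therefore $\mathcal S_0$ has $r=r_0u^D$ singular values of size at least $c_q$. It has at most $2^{m+2d}$ minors of order $r$, so by the Cauchy–Binet formula one of them has modulus at least $e^{-C_qd}$.

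Let $P$ be the corresponding minor of $\mathcal S$. Every entry of $Ag$ is Gaussian with variance at least $q^{-D}$, so $\mathbb E\log|P(y,z)|\ge-C_qd$. By Lemma 1,

$$\mathbb E\sum_{i\le r}\log s_i\ge\mathbb E\log|P(x,x^\sharp)|\ge-C_qd.$$

On the other hand, $\mathbb E\sum_i\log_+s_i\le\mathbb E\sum_is_i^2=2m$. For small $t$ we conclude that

$$\mathbb E\,\mathcal N_{Ax}(t)\le2d-r+\frac{C_qd}{\log(1/t)}.$$

Let $n\to\infty$, then $t\to0$, then $q\to\infty$. Since $r/d\to\rho r_0/q^D$, Lemma 2 gives the result. $\square$

### 2.2 Grid with One Doubled Axis

**Proof of Theorem 1, second part:** Assume $\rho_1\ge2$. Transform $x$ and $h$ in the last $D-1$ variables. This does not decrease $\|h\|$, and it splits $\|J_{Ax}h\|^2$ into $m/n$ one-dimensional forms, each built from a standard Gaussian signal. So it suffices to prove, for $D=1$, length $N\ge2$ and $n\ge2N$, that

$$\mathbb E\,\mathcal N_{Ax}(t)\le2+CNt\log(1/t). \tag{3}$$

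Let $P,H,P^\sharp,H^\sharp$ be the polynomials with coefficient vectors $x,h,x^\sharp,h^\sharp$. We use the Euclidean norm of coefficients. By Parseval's identity, $E=P^\sharp H-PH^\sharp$ satisfies $\|E\|\le2\sqrt N\|J_{Ax}h\|$. Almost surely $P$ has $N-1$ simple zeros $\zeta$, none shared with $P^\sharp$. Interpolation at these zeros gives

$$H=\lambda(h)P+\sum_\zeta T_\zeta E,\qquad T_\zeta E=\frac{E(\zeta)}{P^\sharp(\zeta)P'(\zeta)}\cdot\frac{P(z)}{z-\zeta},$$

with $\lambda$ real-linear. For $|\zeta|>1$ we multiply $T_\zeta E$ by $z/\zeta$, which changes only $\lambda$. With this convention, reversing the coefficients of $P$ sends $\zeta$ to $1/\zeta$ and preserves $\|T_\zeta\|$.

Put $w_\zeta=2t\sqrt N\|T_\zeta\|$. Take a subspace on which $\|J_{Ax}h\|\le t\|h\|$. Impose $\lambda(h)=0$, and impose $E(\zeta)=0$ whenever $w_\zeta\ge1$. On what remains, the isometry $h\mapsto H$ is a sum of maps of real rank at most two and norm at most $w_\zeta<1$. Comparing nuclear norms gives

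$$\mathcal N_{Ax}(t)\le2+2\sum_\zeta\min\{1,w_\zeta\}.$$

By symmetry we only need to treat $|\zeta|<1$. Put $y=N(1-|\zeta|)$ and $v=\sum_{a<N}|\zeta|^{2a}\asymp N/(1+y)$. Evaluation of $E$ at $\zeta$ has norm at most $\sqrt{2v}$. Conditionally on $P(\zeta)=0$, we have $\mathbb E|P'(\zeta)|^2\le Cv^3$ and $\mathbb E\|P/(z-\zeta)\|^2\le Nv$. The conditional variance of $P^\sharp(\zeta)$ is

$$v\big(1-(N|\zeta|^{N-1}/v)^2\big)\ge c\,v\min\{1,y^2\}.$$

Indeed, $v/(N|\zeta|^{N-1})$ is the average of $\cosh((2a-N+1)\log|\zeta|)$ over $a<N$, which is at least $1+y^2/8$.

The reciprocal of a nondegenerate complex Gaussian lies in $L^{3/2}$. Hölder's inequality therefore gives

$$\mathbb E\big[\min\{1,w_\zeta\}|P'(\zeta)|^2\ \big|\ P(\zeta)=0\big]\le Cv^3\min\{1,t(1+y)^2/y\}.$$

The density of $P(\zeta)$ at $0$ is $1/(\pi v)$. The Kac–Rice formula [2] yields

$$\mathbb E\sum_{|\zeta|<1}\min\{1,w_\zeta\}\le CN\int_0^\infty\min\Big\{\frac1{(1+y)^2},\frac ty\Big\}\,dy\le CNt\log(1/t).$$

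This proves (3). $\square$

**Remark 1.** The smallest nonzero singular value is not what Theorem 1 controls. The slowly varying multipliers mentioned in the introduction are approximate versions of the symmetric factors excluded in [13, 14], and they produce small singular values. The theorem says that for $\rho\ge2$ all such directions together form a small fraction of the space.

## 3 White Signal Recovery

In this section the errors may depend on the signal in any way.

**Theorem 2.** *In the white model, for every small $\varepsilon>0$ and all large $n$, there is a randomized map $\mathcal D$ such that*

$$\mathbb E\|\mathcal D(b)-x\|^2\le d\,\big[(1-\rho/2)_++\omega(\varepsilon)\big]$$

*for every random unimodular vector $b$ with $\mathbb E\|b-\operatorname{sign}(Ax)\|^2\le4\varepsilon^2m$. Here $\omega(\varepsilon)\to0$, and $\omega(\varepsilon)\le C\varepsilon^{1/3}$ if some $\rho_k\ge2$.*

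**Proof:** Divide the plane into $L=\lceil\varepsilon^{-3/5}\rceil$ equal sectors. Let $Q(z)$ be the unit vector bisecting the sector of $z$, and call $w=Q(Ax)$ the *word* of $x$. The signals with word $w$ form a convex cone $K(w)$. Let $\gamma$ be the law of $x$, and let $\bar x(w)$ be the mean of $\gamma$ conditioned on $K(w)$.

*Step 1: the correct word gives a good estimate.* Put $t=L^{-2/3}$. Since $\|J_wx\|\le(\pi/L)\|Ax\|$, we have

$$\mathbb E\|J_w(x-\bar x(w))\|^2\le\mathbb E\|J_wx\|^2\le\pi^2m/L^2 .$$

Use this bound on the singular directions of $J_w$ with value above $t$, and use (F1) on the others. This gives

$$\mathbb E\|x-\bar x(w)\|^2\le\tfrac12\mathbb E\,\mathcal N_w(t)+\pi^2mt.$$

Let $s=\operatorname{sign}(Ax)$ and $R=\sqrt{\log(1/t)}$. For small $\varepsilon$ we have $\|J_w-J_s\|\le\pi\|A\|/L\le t$. Also $J_{Ax}=\operatorname{diag}(|Ax|)J_s$. Hence

$$\mathcal N_w(t)\le\mathcal N_s(2t)\le\mathcal N_{Ax}(2tR)+\#\{j:|(Ax)_j|>R\}.$$

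The last term has mean $mt$. Therefore

$$\limsup_n d^{-1}\mathbb E\|x-\bar x(w)\|^2\le\tfrac12\nu(2tR)+Ct. \tag{4}$$

*Step 2: nearby typical words give nearby estimates.* For a set $I$ of grid points, let $K_I(w)$ be the convex cone obtained by dropping the constraints indexed by $I$. Put

$$\beta(k)=\log\Big((m+1)^2L^k\binom mk\Big).$$

Call $w$ *typical* if $\gamma(K_I(w))\le e^{\beta(|I|)}\gamma(K(w))$ for all $I$. Up to a null set, each $K_I$ is a union of at most $L^{|I|}$ cells. So the condition for a given $I$ fails with probability at most $L^{|I|}e^{-\beta(|I|)}$. Summing over $I$, the word of $x$ is atypical with probability at most $1/(m+1)$.

If typical words $w,w'$ differ exactly on $I$, then $K_I(w)=K_I(w')$. Applying (2) twice inside this cone gives

$$\|\bar x(w)-\bar x(w')\|^2\le4\beta(|I|). \tag{5}$$

Taking $I$ to be the whole grid also gives $\|\bar x(w')\|^2\le\beta(m)$ for typical $w'$.

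*Step 3: decoding.* The decoder multiplies $b$ by an independent uniform unimodular scalar, and undoes this rotation on its output. The rotated $x$ is still standard, so we keep the same notation. Let $\Delta$ be the Hamming distance between $Q(b)$ and $w$. Because of the rotation,

$$\mathbb E\Delta\le\frac L4\sum_j\mathbb E|b_j-s_j|\le\frac{L\varepsilon m}2.$$

The decoder chooses a typical word $w'$ nearest to $Q(b)$ and outputs $\bar x(w')$. If $w$ is typical, then $w$ and $w'$ differ in at most $2\Delta$ places. We have $\beta(k)\le2\log(m+1)+k\log(eLm/k)$, and the right side is concave and increasing on $[0,Lm]$. Atypical $w$ contribute $o(m)$, by the bound on $\|\bar x(w')\|$ and the Cauchy–Schwarz inequality. So (5) and Jensen's inequality give

$$\mathbb E\|\bar x(w')-\bar x(w)\|^2\le4mL\varepsilon\log(e/\varepsilon)+o(m). \tag{6}$$

Both $t$ and $L\varepsilon$ are of order $\varepsilon^{2/5}$. The result follows from (4), (6), Theorem 1 and the triangle inequality in $L^2$. $\square$

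## 4 Spectrum Recovery

We return to the model of the introduction. The observations do not change when $x$ is rescaled, so we assume $\int f=1$. Put $\kappa=\mathbb E[b_j\bar Z_j]$ and $\kappa'=\mathbb E[b_jZ_j]$.

**Theorem 3.** *Suppose $D\ge2$ and $|\kappa|\ne|\kappa'|$. For any $\rho_1,\dots,\rho_D\ge1$, there are estimators $\hat f_N(b)$ such that $\|\hat f_N-f\|_\infty\to0$ in probability for every smooth positive $f$ with $\int f=1$.*

Exact phases have $\kappa=\sqrt\pi/2$ and $\kappa'=0$. So the hypothesis holds for every channel of error below $\sqrt\pi/4$. It also holds for quantization to four equal sectors.

Single out one axis, say the first, and write $\theta=(\alpha,\eta)$. Expand $f=\sum_lr_l(\eta)e^{-il\alpha}$, and define

$$F=\frac{r_0}2+\sum_{l>0}r_le^{-il\alpha},\qquad 
G_f(\alpha,\beta,\eta)=\frac{F(\alpha,\eta)+\overline{F(\beta,\eta)}}{\sqrt{f(\alpha,\eta)f(\beta,\eta)}}.$$

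We first show that $\operatorname{Im}G_f$ identifies $f$, and then that it can be estimated.

**Lemma 3.** *If two positive $C^2$ functions $f,g$ have $\operatorname{Im}G_f=\operatorname{Im}G_g$ for every axis, then $f/g$ is constant.*

**Proof:** Fix a line parallel to an axis, and let $\mathcal Lf=\partial_\alpha\operatorname{Im}F$. Checking on exponentials gives

$$\mathcal Lf(\alpha)=\frac14\,\mathrm{p.v.}\!\int\frac{f(\beta)-f(\alpha)}{\sin^2((\beta-\alpha)/2)}\,d\beta .$$

Divide $\operatorname{Im}G_f$ by $\alpha-\beta$ and let $\beta\to\alpha$. We obtain $\mathcal Lf/f=\mathcal Lg/g$.

Let $\lambda$ be the maximum of $f/g$ on the line, attained at $\alpha_0$. Then $u=\lambda g-f$ is nonnegative, $u(\alpha_0)=0$ and $\mathcal Lu(\alpha_0)=0$. The integral formula forces $u\equiv0$. Thus $f/g$ is constant on every line parallel to an axis, and hence constant. $\square$

Put $\tilde b_j=b_j-\mathbb Eb_j$ and

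$$c_j=\frac{\bar\kappa\,\tilde b_j-\kappa'\,\overline{\tilde b_j}}{|\kappa|^2-|\kappa'|^2}.$$

Then $c_j$ is bounded, and $c_j-Z_j$ is orthogonal to $1$, $Z_j$ and $\bar Z_j$. This is the linearization of Bussgang [6]. Let $\Phi(\alpha,\beta,\eta)$ be a sine or cosine of an integer linear form, scaled to have $C^1$ norm at most one. Define

$$S_\eta=\operatorname{Im}\ \operatorname*{avg}_{\alpha,\beta}\ \Phi(\alpha,\beta,\eta)\,N\big(1-e^{-i(\alpha-\beta)}\big)\,c(\alpha,\eta)\,\overline{c(\beta,\eta)} .$$

Let $S(\Phi)=\operatorname{avg}_\eta S_\eta$ if $\rho_1>1$, and half of this average if $\rho_1=1$.

**Lemma 4.** *If $D\ge2$, then $\mathbb E\,|S(\Phi)-\int\Phi\operatorname{Im}G_f|\le C_{f,\Gamma}N^{-1/2}$, uniformly in $\Phi$.*

**Proof:** Constants in this proof depend on $f$ and $\Gamma$. Let $u(\eta)\in\mathbb C^N$ be the normalized transform of $x$ in the last $D-1$ variables. It is a window of a stationary sequence whose spectral density is the Fejér mean of $f$ in $\eta$. Since $f$ is smooth, this mean differs from $f$ by $O(1/N)$ in every $C^k$ norm. Likewise $\sigma_j^2=f(\theta_j)+O(1/N)$.

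*The mean.* Let $R=\mathbb EZ(\alpha,\eta)\overline{Z(\beta,\eta)}$ and $\delta=\alpha-\beta$. In the double sum for the covariance, the terms with lag $l\ge0$ form a geometric series:

$$(1-e^{-i\delta})\sum_{a=0}^{N-1-l}e^{-il\alpha}e^{-ia\delta}=e^{-il\alpha}-e^{-iN\delta}e^{-il\beta}.$$

For a negative lag $l$ the corresponding expression is $e^{-il\beta}-e^{-iN\delta}e^{-il\alpha}$. Summing over lags gives, uniformly,

$$N(1-e^{-i\delta})R=G_f-e^{-iN\delta}\,\overline{G_f}+O(1/N). \tag{7}$$

In particular $|R|\le C/(N|1-e^{-i\delta}|)$.

For $\alpha\ne\beta$, Mehler's formula gives $\mathbb Ec(\alpha,\eta)\overline{c(\beta,\eta)}=R+O(|R|^2)$, because the Hermite expansion of $\mathbb E[c_j\mid Z_j]-Z_j$ starts in degree two. The remainder contributes $O(N^{-1}\log N)$ to $\mathbb ES_\eta$. The terms with $\alpha=\beta$ have weight zero.

If $\rho_1=1$, then $e^{-iN\delta}=1$ on the grid, and the main term of (7) is $2i\operatorname{Im}G_f$. If $\rho_1>1$, then $e^{-2\pi iN/M_1}$ stays away from $1$, and summation by parts shows that the oscillating term contributes $O(1/N)$. In both cases,

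$$\mathbb ES(\Phi)=\int\Phi\operatorname{Im}G_f+O(N^{-1}\log N).$$

*The variance.* Put $U_l=M_1^{-1/2}\sum_\alpha c(\alpha,\eta)e^{il\alpha}$. Then $S_\eta$ is the imaginary part of a combination, with bounded coefficients, of at most four products $U_l\overline{U_{l'}}$. The covariance of $Z$ is at most $CI$, so (F2) gives $\mathbb E|U_l|^4\le C$. Hence $\mathbb ES_\eta^2\le C$.

Each $S_\eta$ depends only on $u(\eta)$ and on the channel variables of its own line. The joint covariance of the vectors $u(\eta)$ is at most $C(\max f)I$, and each diagonal block is at least $(\min f)I$. A second use of (F2) gives $\operatorname{Var}S(\Phi)\le CN^{1-D}\le C/N$. $\square$

**Proof of Theorem 3:** List all pairs consisting of an axis and a test function $\Phi$, with one fixed nonzero scaling of each sine and cosine. Let $\Lambda(f)$ be the sequence of integrals $\int\Phi\operatorname{Im}G_f$, and let $\hat\Lambda$ be the sequence of their estimates. Use the norm $\|\Lambda\|=\sum_i2^{-i}|\Lambda_i|$. By Lemma 4, $\|\hat\Lambda-\Lambda(f)\|<N^{-1/4}$ with probability tending to one.

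Consider the positive trigonometric polynomials $g$ with rational coefficients, mean one and $\|\hat\Lambda-\Lambda(g)\|<N^{-1/4}$. Among them, choose $\hat f_N$ to minimize $\|g\|_{C^3}+\|1/g\|_\infty$ to within $1$. If there are none, take $\hat f_N=1$.

The map $\Lambda$ is continuous on positive $C^2$ functions. So, with probability tending to one, close approximants of $f$ are admissible, and $\hat f_N$ lies in a fixed compact set of positive $C^2$ functions of mean one. On this set $\Lambda$ is injective by Lemma 3, so its inverse is continuous. Since $\|\Lambda(\hat f_N)-\Lambda(f)\|<2N^{-1/4}$, the theorem follows. $\square$

**Remark 2.** In the periodic Gaussian models used for textures, the discrete Fourier phases are uniform and carry no information on the spectrum [12]. A window of a stationary field is different, because its boundary creates the correlations (7). They have size about $1/N$, and each line of the grid yields a statistic of bounded variance. The proof averages over about $N^{D-1}$ lines. This is the only place where the upper bound needs $D\ge2$.

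## 5 Stationary Signal Recovery

**Theorem 4.** *Suppose $D\ge2$ and $\Gamma$ has error at most $\varepsilon>0$. Then $\mathcal R(\Gamma)\le(1-\rho/2)_++\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. If some $\rho_k\ge2$, then $\mathcal R(\Gamma)\le C\varepsilon^{1/3}$.*

**Proof:** We may assume that $\varepsilon$ is small. The plan is to recover $Z$ on small blocks of frequencies by Theorem 2, and to supply the scale of each block by Theorem 3. Write $A_n$ and $x_n$ for the matrix and signal of the white model of side $n$.

Let $k_N(\theta)=d^{-1/2}\sum_ae^{-ia\cdot\theta}$, so that $|k_N|^2$ is the Fejér kernel. Then

$$\mathbb EX_j\bar X_l=\int k_N(\theta_j-\varphi)\,\overline{k_N(\theta_l-\varphi)}\,f(\varphi)\,d\varphi .$$

By the Cauchy–Schwarz inequality, replacing $f(\varphi)$ by $f(\theta_j)$ causes an error tending uniformly to zero. Fix $n$ and consider a block $B$ of $n^D$ consecutive grid points. As $N\to\infty$, the covariance of $Z|_B$ converges, uniformly in the position of $B$, to

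$$(T_n)_{jl}=\prod_k\int_0^1e^{-2\pi i(j_k-l_k)u/\rho_k}\,du .$$

This matrix does not depend on $f$.

For fixed $j-l$, the entries of $T_n-A_nA_n^*$ tend to zero as $n\to\infty$. The entries of both matrices are bounded by $C\prod_k(1+\operatorname{dist}(j_k-l_k,n\mathbb Z))^{-1}$. Hence $\|T_n-A_nA_n^*\|_F^2=o(n^D)$. The Powers–Størmer inequality [20] states that $\|S^{1/2}-T^{1/2}\|_F^2$ is at most the nuclear norm of $S-T$, for positive semidefinite $S,T$. It gives

$$\|T_n^{1/2}-(A_nA_n^*)^{1/2}\|_F^2=o(n^D).$$

Therefore, given $\delta\in(0,\varepsilon)$, we can fix a large $n$, independent of $f$, with the following property. For all large $N$, each $Z|_B$ can be coupled with $A_nx_n$ so that

$$\mathbb E\|Z|_B-A_nx_n\|^2\le\delta^2n^D .$$

Now use $|\operatorname{sign}z-\operatorname{sign}z'|\le2|z-z'|/|z|$ at the entries with $|Z_j|^2>\delta$. This shows that the two phase vectors differ by at most $8\delta n^D$ in mean square. Choose $8\delta\le\varepsilon^2$. Then $b|_B$ satisfies the hypothesis of Theorem 2, and $\hat Z|_B=A_n\mathcal D(b|_B)$ obeys

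$$\mathbb E\|\hat Z|_B-Z|_B\|^2\le\mu\,n^D,\qquad \mu=(1-\rho/2)_++\omega(\varepsilon).$$

Tile the grid by such blocks, and put $\hat Z_j=0$ at the $o(m)$ remaining points. The variances $\sigma_j^2$ approach $f(\theta_j)$ uniformly, and $f$ is asymptotically constant on each block. Thus

$$\limsup_Nm^{-1}\,\mathbb E\|\sigma\cdot\hat Z-X\|^2\le\mu\int f=\mu .$$

Set $\hat X_j=\hat f_N(\theta_j)^{1/2}\hat Z_j$ and $\hat x=(d/m)A^*\hat X$. By Theorem 3, $m^{-1}\|\hat X-\sigma\cdot\hat Z\|^2\to0$ in probability. Moreover $d^{-1}\|\hat x-x\|^2\le m^{-1}\|\hat X-X\|^2$, and $\|x\|^2/d\to1$ in probability. Since $\operatorname{err}\le1$, we obtain $\limsup_N\mathbb E\operatorname{err}(\hat x,x)\le\mu$. $\square$

**Remark 3.** Quantization to $B$ bits has error at most $\pi2^{-B}$. For $D\ge2$, on a grid with at least one doubled axis, the limiting error is therefore at most $C2^{-B/3}$. This covers the classical grid doubled along every axis [13]. It also covers the $2N\times N$ grid, which has exactly $2d$ points, one more than the minimal noiseless number in [8].

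## 6 Lower Bounds

### 6.1 Too Few Measurements

**Theorem 5.** *Suppose $\rho<2$ and $f\equiv1$. Every sequence of estimators based on $\operatorname{sign}(Ax)$ satisfies $\liminf_N\mathbb E\operatorname{err}(\hat x,x)\ge c(2-\rho)^4$.*

**Proof:** Take $N$ large enough that $m<2d$. Let $Y=Ax+\tau\xi$ with $0<\tau\le1$ and $\xi$ standard, so $Y$ has covariance $\Sigma=AA^*+\tau^2I$. Write $Y=r\cdot s$ with $r=|Y|$. Given $s$, the density of $r$ is proportional to $e^{-Y^*\Sigma^{-1}Y}\prod_jr_j$.

Put $a=\mathbb E[r\mid s]$ and $\hat Y=a\cdot s=\mathbb E[Y\mid s]$. Integrate $r_j-a_j$ by parts against this density and sum over $j$. Since $Y-\hat Y$ has conditional mean zero, we get

$$m=2\,\mathbb E(Y-\hat Y)^*\Sigma^{-1}(Y-\hat Y)+\sum_j\mathbb E\,\frac{a_j-r_j}{r_j}. \tag{8}$$

Let $\mu=m^{-1}\mathbb E\|Y-\hat Y\|^2\le2$. In the quadratic form, the orthogonal complement of the range of $A$ contributes at most $m-d$. The range contributes at most $m\mu$.

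For the last sum, take norms over both the randomness and a uniform index $j$. Hölder's inequality gives

$$\Big\|\frac{a-r}r\Big\|_1\le\|a-r\|_2^{1/2}\,\|a-r\|_6^{1/2}\,\|1/r\|_{3/2}\le C\mu^{1/4}.$$

So (8) yields $2d-m\le Cm\mu^{1/4}$. Thus $\mu\ge c(2d/m-1)^4$, uniformly in $\tau$.

Keep $N$ fixed and let $\tau\to0$. Every continuous function $\Psi$ of the phases then satisfies

$$m^{-1}\mathbb E\|\Psi(\operatorname{sign}Ax)-Ax\|^2\ge c(2d/m-1)^4 .$$

By density in $L^2$ and convexity, so does every measurable or randomized $\Psi$.

Finally, let $u=\hat x/\|\hat x\|$, or any unit vector if $\hat x=0$. We have $\|u-x/\|x\|\|^2\le4\operatorname{err}(\hat x,x)$, and hence $\mathbb E\|\sqrt d\,u-x\|^2\le8d\,\mathbb E\operatorname{err}(\hat x,x)+2$. Taking $\Psi=\sqrt d\,Au$ finishes the proof. $\square$

**Remark 4.** For exact phases, $D\ge2$ and $1\le\rho\le2$, Theorems 4 and 5 give

$$c(2-\rho)^4\le\mathcal R\le1-\rho/2 .$$

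This quantifies, for the optimal estimator in our model, the improvement between $d$ and $2d$ measurements anticipated in [8, Remark 4]. It makes no claim about the particular algorithms discussed there.

### 6.2 One-dimensional Signals

**Theorem 6.** *Suppose $D=1$, and let $\Gamma$ be the additive channel with any $\tau>0$. Then $\mathcal R(\Gamma)=1$ for every $\rho\ge1$.*

The idea is in the spirit of the Mermin–Wagner theorem [17]. A large change of $\log f$ at one frequency can be spread over so many scales that the observations barely notice it.

**Proof:** Fix $v>0$ and an integer $K$. Put

$$H=\sum_{k\le K}\frac1k,\qquad \chi(\theta)=\frac1H\sum_{k\le K}\frac{\cos k\theta}k .$$

Then $|\chi|\le\chi(0)=1$, and expansion in Fourier series gives

$$\iint\frac{|\chi(\varphi)-\chi(\theta)|^2}{\sin^2((\varphi-\theta)/2)}\,d\varphi\,d\theta=\frac2H. \tag{9}$$

Let $\psi$ be a centered real Gaussian trigonometric polynomial with covariance $v\chi(\theta-\theta')$. We draw the spectral density as $f=e^{2\psi}$. With an independent complex white noise $W$, we can write

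$$X_j=e^{\psi(\theta_j)}Y_j^\psi,\qquad Y_j^\psi=\int k_N(\theta_j-\varphi)\,e^{\psi(\varphi)-\psi(\theta_j)}\,W(d\varphi).$$

Given $\psi$, we have $\sigma_j^2=f(\theta_j)+O(1/N)$. Hence $\mathbb E[\|Z-Y^\psi\|^2\mid\psi]\to0$.

*Step 1: the observations are almost independent of each value of $\psi$.* Fix a grid point $\theta_0$. The function $\psi'=\psi-\psi(\theta_0)\chi(\cdot-\theta_0)$ is independent of $\psi(\theta_0)$. All values of $\psi$ and $\psi'$ have variance at most $v$, and $|k_N(\theta)|^2\le1/(N\sin^2(\theta/2))$. Therefore

$$\mathbb E\|Y^\psi-Y^{\psi'}\|^2\le\frac{C_v}N\sum_j\int\frac{|\chi(\varphi-\theta_0)-\chi(\theta_j-\theta_0)|^2}{\sin^2((\varphi-\theta_j)/2)}\,d\varphi\le\frac{C_v}H$$

for large $N$, by (9).

The laws of $y+\tau\xi$ and $y'+\tau\xi$ are within $\|y-y'\|/\tau$ in total variation. Also $\operatorname{sign}(Y^{\psi'}+\tau\xi)$ is independent of $\psi(\theta_0)$. So for large $N$, uniformly in $\theta_0$, the law of $(\psi(\theta_0),b)$ is within

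$$\delta_K=\frac{C_v}{\tau\sqrt H}$$

of the product of its marginals.

*Step 2: an estimator cannot locate the energy.* Scale $\hat X=A\hat x$ so that $\operatorname{avg}|\hat X_j|^2=1$, unless $\hat x=0$. Then

$$\sqrt{1-\operatorname{err}(\hat x,x)}\le\frac{\operatorname{avg}|\hat X_j||X_j|}{(\operatorname{avg}|X_j|^2)^{1/2}}. \tag{10}$$

We have $\mathbb E|X_j|^2=e^{2v}$, $\mathbb E|X_j|^4\le2e^{8v}$ and $\mathbb P(\psi(\theta_j)>v)\le e^{-v/2}$. By Fejér's theorem and stationarity of $\psi$,

$$\mathbb E\big[|X_j|^2;\ \psi(\theta_j)\le v\big]\longrightarrow\mathbb E\big[e^{2\psi(0)};\ \psi(0)\le v\big]\le e^{2v}e^{-v/2}.$$

Fix $B>0$ and split the indices into three sets: those with $\psi(\theta_j)\le v$, the remaining ones with $|\hat X_j|>B$, and the rest. The second set contains at most a fraction $B^{-2}$ of the indices. On the third set, Step 1 applies to the bounded variable $|\hat X_j|^2\mathbf 1\{|\hat X_j|\le B\}$. Hölder's inequality on each set gives

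$$\limsup_N\mathbb E\operatorname{avg}|\hat X_j||X_j|\le e^{v}e^{-v/4}+2e^{2v}B^{-1/2}+e^v\big(e^{-v/2}+B^2\delta_K\big)^{1/2}.$$

Choose $B$ large and then $K$ large, so that the right side is at most $3e^ve^{-v/4}$.

As $N\to\infty$, $\operatorname{avg}|X_j|^2$ tends to $\int e^{2\psi}$ in probability. This integral has mean $e^{2v}$ and variance $e^{4v}\int(e^{4v\chi}-1)$. The variance tends to zero as $K\to\infty$, because $\|\chi\|_{L^2}\to0$. Enlarging $K$, we may assume that the integral is at least $e^{2v}/2$ outside an event of probability $e^{-v/4}$. Then (10) gives

$$\liminf_N\mathbb E\operatorname{err}(\hat x,x)\ge1-7e^{-v/4},$$

where the expectation includes $\psi$. By the reverse Fatou lemma, some fixed smooth positive $f=e^{2\psi}$ has $\limsup_N\mathbb E\operatorname{err}(\hat x,x)\ge1-7e^{-v/4}$. Since $v$ is arbitrary, $\mathcal R(\Gamma)=1$. $\square$

The error of the additive channel tends to zero with $\tau$. Thus Theorems 4, 5 and 6 together prove the Main Theorem.

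**Remark 5.** Theorem 6 remains true if the output of the additive channel is further quantized or corrupted. It is not proved here for quantization or phase noise alone. The bad spectral density may depend on $\tau$ and on the estimator, though not on $N$. The unknown spectrum is essential: Theorem 2 also holds for $D=1$, so the proof of Theorem 4 applies in one dimension when $f$ is known.

## 7 Conclusion

For complex stationary Gaussian signals with an unknown smooth positive spectrum, we have determined when Fourier phases on a regular grid allow stable reconstruction at a noise level independent of the size. Asymptotically two phases per pixel are needed, in agreement with the noiseless count $2d-1$. In addition, the signal must have at least two dimensions, a condition that exact uniqueness does not detect. The two conditions have separate causes. Oversampling determines the normalized Fourier coefficients locally, while the boundary of the window determines their scale across frequencies.

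Our estimators establish what is possible and are not designed for practical computation. The size $N$ needed to approach the limiting error may depend on $f$, and we do not claim that the exponents $1/3$ and $4$ are optimal. Optimal rates, practical algorithms, and extensions to real-valued or non-Gaussian images remain open.
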